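\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Power of $n+1$ SAT Calls for Synthesizing Small Skolem Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional synthesis turns a Boolean specification $F$ with $n$ inputs and $m$ outputs into a circuit that produces a valid output whenever there is one. Juba and Meel showed that a randomized algorithm with an NP oracle can do so in time polynomial in $|F|$ and in $k$, the least number of outputs that together serve all feasible inputs. However, $k$ can be exponential even when small Skolem circuits exist, and their algorithm makes at least $k$ oracle calls.

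We show that, given a bound $s$ on the size of some Skolem circuit, randomized time $\poly(|F|,s)$ and just $n+1$ calls to a SAT oracle suffice, with exponentially small error. The oracle may return any satisfying assignment. If no Skolem circuit of size $s$ exists, the output still meets the specification on as many inputs as the best circuit of that size. For $n\ge2$ and error $1/3$, $n$ calls suffice. We prove that both counts are exactly optimal for algorithms that use $F$ as a black box and run in time at most $2^{m-3n}$, even when $k=1$. In the same model, the optimal number of calls in time $\poly(n,m,k)$ is $(1\pm o(1))\min\{n,km\}$, provided $k$ is given and $\log(nmk)=o(\min\{n,m\})$. We also establish a trade-off between running time and circuit size, together with black-box and conditional lower bounds on size.
\end{abstract}

\section{Introduction}

A relational specification $F(X,Y)$ says which values of the outputs $Y=(Y_1,\dots,Y_m)$ are acceptable for each value of the inputs $X=(X_1,\dots,X_n)$. Boolean functional synthesis asks for a circuit $\Psi=\langle\psi_1,\dots,\psi_m\rangle$ such that $F(X,\Psi(X))$ holds whenever $\exists Y\,F(X,Y)$ does. The $\psi_i$ are Skolem functions, and we call $\Psi$ a \emph{Skolem circuit}.

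The problem arises in circuit design, program repair and the certification of quantified formulas, and leading tools solve it by repeatedly calling a SAT solver. \citet{JM25} asked what such calls can provably achieve. Their main theorem gives a randomized NP-oracle algorithm whose running time is polynomial in $|F|$ and in the smallest \emph{image} size $k(F)$ of a Skolem circuit.

A small image is a strong requirement. Consider extracting square roots modulo a product $N$ of two distinct primes congruent to $3$ modulo $4$. Raising the input to a suitable fixed power solves this problem, so the smallest Skolem circuit size $s(F)$ is polynomial in $\log N$. Yet $k(F)\ge N/4$. The roots are also not unique, so results for uniquely defined outputs do not cover the example.

We replace $k(F)$ by $s(F)$, which is the cost of merely writing down an answer, and we determine how many solver calls are needed in the black-box model. Throughout, a call to a \emph{SAT oracle} returns an arbitrary satisfying assignment or reports that there is none. Our results are the following.
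\begin{enumerate}
\item Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) is that, given $s\ge s(F)$, a Skolem circuit can be found with probability $1-\delta$ in time $\poly(|F|,s,\log(1/\delta))$ with $n+1$ SAT calls. The count does not depend on $m$, $s$, $k(F)$, $|F|$ or $\delta$. If $s<s(F)$, the output is correct on at least as many inputs as any circuit of size $s$, with the same probability. For $n\ge2$ and error $1/3$, $n$ calls suffice. With $q$ parallel calls per round, $\lceil(n+1)/\log(q+1)\rceil$ rounds suffice.

\item We prove that the counts $n$ and $n+1$ are optimal for black-box algorithms running in time at most $2^{m-3n}$, where $n\ge2$. Even if $k(F)=1$, such an algorithm has worst-case error above $1/2$ with $n-1$ calls, and at least $2^{-n-1}$ with $n$ calls (Theorem~\ref{thm:exact}).

\item We treat specifications with few outputs as well. Given $k\ge k(F)$, the optimal number of calls for bounded-error black-box synthesis in time $\poly(n,m,k)$ is $(1\pm o(1))\min\{n,km\}$, provided $\log(nmk)=o(\min\{n,m\})$ (Corollary~\ref{cor:tight}).

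\item With no bound supplied, and for any $1\le b\le n$, we obtain a Skolem circuit of size $O((n/b)(s(F)+|F|))$ with zero error in expected time $2^b\poly(|F|,s(F))$ (Theorem~\ref{thm:unknown}). For black-box algorithms with $m\ge8n$, we show that a factor of order $n/\log(\text{time})$ can be forced on each of the two terms (Theorem~\ref{thm:size}). For arbitrary polynomial-time NP-oracle algorithms, the term $|F|$ cannot be reduced to $|F|^{1-\eps}$ unless the polynomial hierarchy collapses (Theorem~\ref{thm:white}).
\end{enumerate}

The bare bound $\poly(|F|,s(F))$, with polynomially many calls, can also be deduced from work on symmetric alternation, as we explain in Section~\ref{sec:background}. The step that brings the count down to $n+1$ is to track an upper bound on the number of inputs still to be served, and to ask a question for which \emph{either} answer nearly halves that bound.

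Section~\ref{sec:prelims} fixes the model and Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:limits} proves the lower bounds, Section~\ref{sec:power} gives the algorithms, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelims}

We write $x\in\bits^n$ and $y\in\bits^m$ for assignments to $X$ and $Y$, and call $y$ a \emph{witness} for $x$ if $F(x,y)=1$. The set of inputs with a witness is $\Dom(F)$. As in \citet{JM25}, it may be a proper subset of $\bits^n$. Specifications are circuits of fan-in two, with formulas as a special case. Size counts wires, inputs and outputs, so $|F|\ge n+m$. We fix an encoding that describes a circuit of size $s$ in $O(s\log s)$ bits. Logarithms are to base $2$.

\begin{definition}
A circuit $\Psi$ \emph{covers} the inputs in $\Cov(\Psi)=\{x:F(x,\Psi(x))=1\}$, and its \emph{image} is $\{\Psi(x):x\in\Cov(\Psi)\}$. It is a Skolem circuit if $\Cov(\Psi)=\Dom(F)$. We let $s(F)$ be the least size of a Skolem circuit, and $k(F)$ the least $k\ge1$ such that some Skolem circuit has an image of size at most $k$.
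\end{definition}

The \emph{selector} of circuits $\Psi_1,\dots,\Psi_\ell$ returns the first $\Psi_i(x)$ that is a witness for $x$, or $\Psi_\ell(x)$ if there is none. It covers $\bigcup_i\Cov(\Psi_i)$, adds at most $\ell$ copies of $F$, and has size $O(\sum_i|\Psi_i|+\ell|F|)$. \citet{JM25} use such a construction with constant $\Psi_i$.

\begin{definition}
A \emph{candidate family} is a circuit $E(Z,X)$ with $m$ outputs and $d\ge1$ further inputs $Z$. Each \emph{seed} $z\in\bits^d$ gives a candidate $E_z=E(z,\cdot)$.
\end{definition}

We use two families. In the \emph{size-$s$ family}, $E$ evaluates the circuit of size at most $s$ described by the seed, and malformed seeds denote a constant circuit. Here $|E|=\poly(n,m,s)$. In the \emph{image-$k$ family}, the seed lists $k$ outputs and $E_z$ is their selector. Here $d=km$ and $|E|=O(k|F|)$. In particular, $s(F)=O(k(F)\,|F|)$.

\subsection{Oracles and Black-Box Algorithms}

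A \emph{SAT oracle} takes a circuit and returns a satisfying assignment, or $\bot$ if none exists. An algorithm must meet its guarantee for every such oracle. One call can be simulated by polynomially many yes/no NP queries, so our time bounds also hold with a plain NP oracle, up to a polynomial. A \emph{$(q,r)$-algorithm} works in at most $r$ rounds and submits at most $q$ queries together in each. Sequential calls correspond to $q=1$.

\begin{definition}
A \emph{black-box} algorithm is given an arbitrary function $F:\bits^n\times\bits^m\to\bits$ in place of a circuit. It may evaluate $F$, and it may use gates computing $F$ in its queries and in its output. It runs in \emph{time $T$} if it always halts in fewer than $T$ steps.
\end{definition}

In time $T$, the direct evaluations and the $F$-gates written number fewer than $T$ in total, and the output has fewer than $T$ bits. We clock algorithms so that their bounds on time and calls hold for every $F$. All algorithms in Section~\ref{sec:power} are black-box, with $|F|$ read as $O(n+m)$. So is the small-image algorithm of Juba and Meel.

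\subsection{Limited Independence}

For $a\le n$, evaluating a random polynomial of degree below $t$ over $\mathrm{GF}(2^n)$ and keeping $a$ bits gives a function $h:\bits^n\to\bits^a$ with uniform, $t$-wise independent values. It has a circuit of size $t\cdot\poly(n)$.

\begin{theorem}[\citealp{BR94}]\label{thm:br}
Let $t\ge4$ be even, and let $\xi$ be a sum of $t$-wise independent random variables in $[0,1]$, with $\mathbb{E}\,\xi=\mu$. For every $\alpha>0$,
\[
\Pr[\,|\xi-\mu|\ge\alpha\,]\le8\left(\frac{t\mu+t^2}{\alpha^2}\right)^{t/2}.
\]
\end{theorem}

\section{Background}\label{sec:background}

Our results draw on work in synthesis, in learning with oracles, and in bounded query complexity.

\subsection{Functional Synthesis}

SAT-based tools include those built on incremental determinization \citep{RS16} and on guessing and repairing candidates \citep{GRM20}. On the theoretical side, \citet{ACGKS18} gave conditional lower bounds for synthesis, and \citet{SBAC21} characterized efficient synthesis through compilation to a normal form. The result we improve is the following.

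\begin{theorem}[\citealp{JM25}]\label{thm:jm}
With an NP oracle, a Skolem circuit for $F$ can be found in randomized time $\poly(n,m,|F|,k(F))$.
\end{theorem}

Their algorithm simulates greedy set cover and obtains one witness per iteration, so it makes at least $k=k(F)$ calls. Their proof quotes $O(k\log n)$ for the number of witnesses collected. Since there are $2^n$ inputs to cover, the greedy analysis gives $O(kn)$. This does not affect Theorem~\ref{thm:jm}, and Theorem~\ref{thm:white} shows that achieving the smaller bound would collapse the polynomial hierarchy.

\subsection{Learning Theory and Succinct Games}

\citet{BCGKT96} learn a function with circuits of size $s$ from counterexamples and an NP oracle, using hypotheses of size $O(sn/\log n)$. Related methods give $\mathsf{S}_2^p\subseteq\mathsf{ZPP}^{\mathsf{NP}}$ \citep{Cai07} and approximation algorithms for succinct games and succinct set cover \citep{FIKU08}.

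Closest to our algorithms is the work of \citet{CR08}. Given a succinct Boolean matrix with an all-ones row, they find polynomially many rows that together have a one in every column. They use a promise-$\mathsf{AM}$ oracle, which randomness and an NP oracle can simulate. Index the rows by circuits $C$ of size $s$ and the columns by pairs $(x,y)$, with entries $\neg F(x,y)\vee F(x,C(x))$. The selector of the resulting rows is then a Skolem circuit. We have not seen this consequence stated, but the polynomial time bound alone should be credited to these methods. Our contributions are the optimal number of calls, the guarantee when no candidate is perfect, and the bounds on output size.

Several ingredients are standard. Our queries certify that a set is large by hashing, following \citet{GS86}. Section~\ref{sec:nets} uses $\eps$-nets \citep{HW87}, Occam's razor \citep{BEHW87}, and iterated sampling in the style of \citet{Cla95}.

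\subsection{Bounded Queries}

The number of calls to an oracle that returns assignments has been studied for sampling \citep{DM22} and for counting \citep{CCKM23}. \citet{Aar06} showed that no relativizing technique makes the NP queries of Bshouty et al.\ nonadaptive. Our lower bounds on calls adapt the mind-change technique; see \citet{Bei91}, and \citet{Roh95} for randomized bounded-query computation. \citet{Uma99} proved $\Sigma_2^p$-hardness of approximating succinct set cover, and Theorem~\ref{thm:white}(a) is a simple result of the same kind.

\section{Limitations of Oracle-Based Approaches}\label{sec:limits}

We examine two resources in turn: the number of calls and the size of the output.

\subsection{Limitations on the Number of Calls}

A returned assignment can be long, so we cannot simply count possible transcripts. Instead we change the specification gradually and let the oracle repeat its old answers for as long as it can.

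Let $F_0,F_1,\dots$ be specifications. Define a SAT oracle $O_\tau$ for each $F_\tau$ as follows. If $\tau>0$ and the answer $O_{\tau-1}(Q)$ is still correct when $F$-gates compute $F_\tau$, then $O_\tau(Q)=O_{\tau-1}(Q)$. Otherwise $O_\tau(Q)$ is the lexicographically first satisfying assignment, or $\bot$.

Fix a black-box $(q,r)$-algorithm and its random bits. \emph{Run $\tau$} is its execution on $F_\tau$ with $O_\tau$; it does not depend on later specifications. A run \emph{touches} $(x,y)$ if it evaluates $F(x,y)$ directly, or if an $F$-gate receives $(x,y)$ when one of its satisfiable queries is evaluated on the returned assignment. The \emph{rank} $\rho_\tau\in\{0,\dots,(q+1)^r-1\}$ is the number whose base-$(q+1)$ digits, most significant first, count the satisfiable queries in rounds $1,\dots,r$ of run $\tau$.

\begin{lemma}\label{lem:rank}
Let $\tau<\tau'$, and suppose that $F_\tau,\dots,F_{\tau'}$ agree on every pair touched by run $\tau$. Then either runs $\tau$ and $\tau'$ are identical, or $\rho_{\tau'}>\rho_\tau$.
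\end{lemma}
\begin{proof}
Each assignment returned in run $\tau$ remains satisfying up to time $\tau'$, so $O_{\tau'}$ returns it on the same query. The direct evaluations of run $\tau$ keep their values too. The first difference between the runs, if any, is therefore a round in which some $\bot$ becomes an assignment and no assignment is lost. That digit of the rank increases, and the earlier digits agree.
\end{proof}

\begin{theorem}\label{thm:exact}
Suppose that a black-box $(q,r)$-algorithm runs in time $T$ and outputs a Skolem circuit with probability at least $\pi$ whenever $k(F)=1$. Then
\[
\pi\le\frac{(q+1)^r}{2^n+1}+T\,2^{n-m}.
\]
In particular, if $n\ge2$ and $T\le2^{m-3n}$, then $n-1$ calls give $\pi<1/2$, and $n$ calls give $\pi\le1-2^{-n-1}$.
\end{theorem}
\begin{proof}
Identify the inputs with $1,\dots,N$, where $N=2^n$, and draw $y_1,\dots,y_N\in\bits^m$ independently and uniformly. Let $F_0\equiv0$. Step $i$ obtains $F_i$ from $F_{i-1}$ by making $y_i$ a witness for the inputs $1,\dots,i$. The constant $y_i$ is a Skolem circuit for $F_i$, so every specification in the sequence has $k(F_i)=1$.

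Let $C$ be the output of run $i-1$. Call step $i$ \emph{quiet} if $y_i$ occurs in no pair touched by that run, occurs in no pair read by $C$ on input $i$ under $F_{i-1}$, and differs from the resulting value $C(i)$. This excludes at most $T$ values, all determined independently of $y_i$. Hence all steps are quiet except with probability at most $NT2^{-m}$.

By Lemma~\ref{lem:rank}, a quiet step does not lower the rank. If it leaves the rank unchanged, then run $i$ also outputs $C$, and $C(i)$ has the same value under $F_i$ as under $F_{i-1}$. That value is not $y_i$, the only witness for $i$ in $F_i$, so run $i$ fails. Thus a quiet step followed by a successful run raises the rank.

When all steps are quiet, at most $(q+1)^r$ of the runs $0,\dots,N$ can therefore succeed. Taking expectations gives
\[
(N+1)\pi\le(q+1)^r+(N+1)NT2^{-m},
\]
which is the stated bound. For the last claims, the second term of that bound is at most $N^{-2}$. For $N\ge4$ we have $\frac1{2(N+1)}>N^{-2}$ and $\frac1{N+1}-N^{-2}\ge\frac1{2N}$.
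\end{proof}

This argument needs $m>n$. With fewer outputs, the algorithm occasionally touches the next witness and the rank may fall. We confine the effect of each fall by nesting short sequences inside one another, at the price of one additional witness per level.

\begin{theorem}\label{thm:nested}
Suppose that a black-box $(q,r)$-algorithm runs in time $T$ and outputs a Skolem circuit with probability at least $2/3$ whenever $k(F)\le k$. Let $\lambda=\lceil\log(12nT)\rceil$. Then
\[
r\log(q+1)\ge\min\{n-\lambda,\;k(m-\lambda)\}-2.
\]
\end{theorem}
\begin{proof}
Let $g$ be the minimum on the right; we may assume $g\ge1$. Write $g=g_1+\dots+g_H$ with integers $1\le g_i\le m-\lambda$ and $H\le\min\{k,n\}$.

\textbf{The specifications.} Take an ordered tree of height $H$ in which each node of depth $i-1$ has $2^{g_i}$ children. Give its $2^g$ leaves $w$ uniformly random distinct inputs $x_w$. Give each non-root node $v$ an independent uniform output $y_v$. Starting from $F_0\equiv0$, visit the non-root nodes in post-order. The step at $v$ makes $y_v$ a witness for $x_w$, for every leaf $w$ in the subtree of $v$ or of a left sibling of $v$.

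At any time, the domain consists of the inputs of the visited leaves. The unvisited nodes that have a visited child lie on one path from the root, so there are at most $H$ of them. The outputs of their last visited children serve the whole domain. Hence $k(F_\tau)\le k$ for all $\tau$.

\textbf{No subtree loses rank.} The \emph{period} of an internal node $v$ consists of the consecutive steps at its proper descendants. Let $D(v)$ be the rank after this period minus the rank before it. The period changes the specification only at inputs of leaves below $v$. Given the random bits and the labels of all previously visited nodes, the run preceding the period is fixed, and each of these inputs is uniform on at least $2^{n-1}$ values.

Let $\mathcal{B}$ be the event that, for some internal $v$, the run preceding its period touches a pair containing the input of a leaf below $v$. Every leaf has $H$ proper ancestors, so
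\[
\Pr[\mathcal{B}]\le H\,2^g\,T\,2^{1-n}\le1/6.
\]
Outside $\mathcal{B}$, Lemma~\ref{lem:rank} gives $D(v)\ge0$ for every internal $v$.

\textbf{Many leaves gain rank.} Call the step at $v$ \emph{quiet} if $y_v$ occurs in no pair touched by the preceding run. For a leaf $v$, require also that the output of that run, evaluated on $x_v$ before the step, neither reads a pair containing $y_v$ nor returns $y_v$. A step fails to be quiet with probability at most $T2^{-m}$. As in Theorem~\ref{thm:exact}, a quiet step does not lower the rank. A quiet leaf step followed by a successful run raises it, because $y_v$ is then the only witness for $x_v$.

Call an internal node \emph{good} if the steps at all its children are quiet. This fails with probability at most $2^{m-\lambda}T2^{-m}\le1/(12n)$. Let $L(v)$ count the leaves $w$ below $v$ such that the run after the step at $w$ succeeds and every internal node on the path from $v$ to $w$, including $v$, is good.

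Outside $\mathcal{B}$, we claim that $D(v)\ge L(v)$. If $v$ is not good, then $L(v)=0\le D(v)$. If $v$ is good and its children are leaves, the claim follows from the properties of quiet steps. If $v$ is good and its children $v'$ are internal, then $D(v)\ge\sum_{v'}D(v')$, and the claim follows by induction.

For each leaf, the probability that $\mathcal{B}$ does not occur and the leaf is counted in $L(\mathrm{root})$ is at least $2/3-1/6-1/12>1/4$. Since $D(\mathrm{root})\le(q+1)^r$, taking expectations gives $(q+1)^r\ge2^g/4$.
\end{proof}

\subsection{Limitations on the Size of the Output}

Our circuits test several candidates against $F$. The next theorem shows that this overhead is unavoidable for black-box algorithms, however their calls are arranged.

\begin{theorem}\label{thm:size}
Let $k=2^\kappa$ for an integer $\kappa\ge0$, let $m\ge8n$ and $T\ge n$, and suppose that
\[
\ell:=\left\lfloor\frac{n-\kappa}{\log(8T)}\right\rfloor-2\ge1.
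\]
Consider the specifications with $\Dom(F)=\bits^n$ that have a Skolem circuit depending only on the first $\kappa$ input bits. No black-box algorithm running in time $T$ outputs, with probability at least $2/3$ on each of them, a Skolem circuit that has fewer than $\ell$ $F$-gates or has a description shorter than $k\ell m/4$ bits.
\end{theorem}
\begin{proof}
Suppose such an algorithm exists. Call a circuit \emph{small} if it has fewer than $T$ bits and meets one of the two bounds. Call it \emph{total} for a specification if it covers all of $\bits^n$. Put $K=8T$, so that $2^{n-\kappa}\ge K^{\ell+2}$ and $T\ge n\ge9$.

Divide the inputs into $k$ blocks according to their first $\kappa$ bits. A \emph{row} consists of the pairs $(x,y)$ with $x$ in one block and $y$ fixed. In each block, independently choose a uniformly random set of $K$ \emph{active} rows. Let $F$ be zero outside the active rows. Inside them, let each entry independently be zero with probability $1/K$ and one otherwise. Obtain $F^*$ by choosing a uniformly random active row in each block and \emph{planting} it, that is, setting all its entries to one. Then $F^*$ belongs to the class in the theorem.

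\textbf{Step 1: The algorithm rarely distinguishes $F$ from $F^*$.} Use the oracle that returns lexicographically first assignments. Append a query asking for an input that the output circuit does not cover. The extended algorithm touches at most $T$ pairs. Run it on $F$ and on $F^*$ with the same random bits.

Given $F$ and the active rows, the planted rows are still uniform. So the run on $F$ touches a planted row with probability at most $T/K$. Given $F^*$ and the active and planted rows, each entry of $F$ in a planted row is zero with probability $1/K$. So the run on $F^*$ touches a pair where $F\ne F^*$ with probability at most $T/K$.

If neither event occurs, the runs are identical. Indeed, their direct evaluations agree, and on a common query an assignment returned in either run is satisfying in both, so the first assignments coincide. Hence some small circuit is total for $F$ with probability at least $2/3-2T/K=5/12$.

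\textbf{Step 2: Few $F$-gates do not suffice for $F$.} Fix the active rows and a circuit with fewer than $\ell$ $F$-gates. Evaluating it on one input and checking the result reads at most $\ell$ entries of $F$. Do this repeatedly, each time on an input $x$ for which no entry $(x,\cdot)$ has yet been read. At least $2^n/\ell$ such trials are possible.

In each trial, all the entries read at $x$ are zero with conditional probability at least $K^{-\ell}$, and then the check fails. The circuit is thus total with probability at most $\exp(-2^nK^{-\ell}/\ell)\le e^{-K}$. A union bound over descriptions of fewer than $T$ bits gives at most $2^Te^{-8T}$.

\textbf{Step 3: Short descriptions do not suffice for $F$.} Any $\ell$ given active rows of a block serve all its inputs with probability at most $\exp(-2^{n-\kappa}K^{-\ell})\le e^{-K^2}$. There are at most $kK^\ell\le2^n$ such choices. So, except with probability $2^ne^{-K^2}$, every total circuit meets at least $a=k\ell$ active rows when it is evaluated and checked on all inputs.

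For a fixed small circuit, this process reads at most $2^{2n}$ entries. Each newly met row is active with conditional probability at most $K/(2^m-2^{2n})\le2^{n+1-m}$. It therefore meets $a$ active rows with probability at most $2^{(3n+1-m)a}\le2^{-ma/2}$. A union bound over descriptions shorter than $ma/4$ bits gives at most $2^{1-ma/4}$.

The three bounds from Steps 2 and 3 sum to less than $1/100$, contradicting Step 1.
\end{proof}

With $\kappa=0$, a constant Skolem circuit exists and yet about $n/\log T$ copies of $F$ are needed. With $m\le k\le2^{n/2}$, applying the $O(2^\kappa/\kappa)$ circuit bound of \citet{Lup58} to each output gives $s(F)=O(km/\kappa)$. A description of $k\ell m/4$ bits forces size $\Omega(\ell km/\kappa)$, so the factor $\ell=\Omega(n/\log T)$ is needed on $s(F)$ as well.

For algorithms that may inspect the circuit of $F$, we have conditional bounds.

\begin{theorem}\label{thm:white}
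Fix $0<\eps<1$ and $c\ge1$. Consider circuits $F$ for which a single output is a witness for all inputs. Suppose that a randomized polynomial-time algorithm with an NP oracle achieves one of the following on all such $F$ with $n$ sufficiently large, with probability at least $2/3$:
\begin{enumerate}
\item[(a)] it outputs a Skolem circuit with image size at most $n^{1-\eps}$; or
\item[(b)] it outputs a Skolem circuit of size at most $|F|^{1-\eps}(nm)^c$.
\end{enumerate}
Then $\Sigma_2^p\subseteq\mathsf{BPP}^{\mathsf{NP}}$, and so the polynomial hierarchy collapses.
\end{theorem}
\begin{proof}
We decide a sentence $\exists y\,\forall w\,G(w,y)$. By adding dummy variables, assume that $|w|=|y|=m$, that $|G|\le m^2$ and that $m$ is large. If the sentence is false, let $w(y)$ satisfy $G(w(y),y)=0$.

We build a specification $F$, run the algorithm with a clock, and accept if its output obeys the stated bound and covers every input. The NP oracle can test this; in case (a), we enumerate the image until it is exhausted or too large. In both constructions a true sentence gives an $F$ with a common witness, so we accept with probability at least $2/3$. It remains to treat false sentences.

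(a) Let $t=m^{\lceil1/\eps\rceil}$ and $F((w_1,\dots,w_t),y)=\bigwedge_iG(w_i,y)$. Then $n=tm$ and $n^{1-\eps}\le t$. Any outputs $y_1,\dots,y_t$ all fail on the input $(w(y_1),\dots,w(y_t))$, so we never accept.

(b) Let $n=2m$, draw a $t$-wise independent $h:\bits^{2m}\to\bits^m$, and put $F(x,y)=G(h(x),y)$. Since $|F|\le t\,m^{O(1)}$, the size bound is at most $t^{1-\eps}m^{O(1)}$. Take $t$ to be twice a sufficiently large fixed power of $m$, so that at most $2^{t/2}$ circuits are this small.

For each such circuit $C$, the number of $x$ with $h(x)=w(C(x))$ is a sum of $t$-wise independent indicators with mean $\mu=2^m\ge8t$. It must vanish if $C$ covers every input. By Theorem~\ref{thm:br}, this has probability at most $8(2t/\mu)^{t/2}\le8\cdot2^{-t}$. We therefore accept with probability at most $8\cdot2^{-t/2}<1/3$.
\end{proof}

\section{The Power of Few Oracle Calls}\label{sec:power}

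We now give the algorithms. Suppose that some candidate is a Skolem circuit and that at most $u$ inputs of the domain remain uncovered. Ask for a candidate covering at least $u/2$ of them. If the oracle supplies one, we keep it, and at most $u/2$ inputs remain. If there is none, then fewer than $u/2$ remained to begin with, since the Skolem circuit covers them all. Either way, the bound halves. The question involves counting, but hashing turns a close approximation of it into a single SAT query.

\subsection{When $n+1$ Calls Suffice}

\begin{lemma}\label{lem:sample}
Let $\mathcal{A}$ be a family of at most $2^d$ subsets of $\bits^n$, let $0<\theta\le2^n$, and let $\eps,\delta\in(0,1)$. Let $t$ be the least even integer that is at least $d+\log(8/\delta)$, and put $M=8t/\eps^2$. From these parameters alone, we can choose $p\in(0,1]$ with $p\theta<2M$ and sample a set $S\subseteq\bits^n$, given by a circuit of size $t\cdot\poly(n)$, with the following property. With probability at least $1-\delta$, the estimate $\|A\|=|A\cap S|/p$ satisfies
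\begin{equation}\label{eq:est}
\big|\,\|A\|-|A|\,\big|\le\eps\max\{|A|,\theta\}\qquad\text{for all }A\in\mathcal{A}.
\end{equation}
\end{lemma}
\begin{proof}
If $\theta<2M$, take $p=1$ and $S=\bits^n$. Otherwise choose $p=2^{-a}$ with $M\le p\theta<2M$; then $1\le a\le n$. Let $S=h^{-1}(0^a)$ for a $t$-wise independent $h:\bits^n\to\bits^a$.

Fix $A$ and put $\nu=p\max\{|A|,\theta\}\ge M\ge t$. The mean of $|A\cap S|$ is $p|A|\le\nu$. By Theorem~\ref{thm:br}, it deviates from its mean by $\eps\nu$ or more with probability at most $8(2t/(\eps^2\nu))^{t/2}\le8\cdot2^{-t}$. A union bound finishes the proof.
\end{proof}

We also use a form of binary search that we call \emph{bracketing}. Let $B=(q+1)^b$ and let $Q_1,\dots,Q_{B-1}$ be queries. By convention, $Q_0$ is satisfiable and $Q_B$ is not. Maintain an interval of indices whose left end is satisfiable and whose right end is not. Querying $q$ equally spaced interior points divides its length by $q+1$. After $b$ rounds we have an index $0\le j<B$ with $Q_j$ satisfiable and $Q_{j+1}$ unsatisfiable, together with an assignment for $Q_j$ if $j\ge1$.

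Our main theorem makes no assumption on $F$ or on the candidate family.

\begin{theorem}\label{thm:main}
Let $q\ge1$ and $1\le b\le r$ be integers, let $\ell=\lceil r/b\rceil$, and let $\delta\in(0,1)$. There is a randomized $(q,r)$-algorithm that, given $F$ and a candidate family $E$, runs in time $\poly(|F|,|E|,r,(q+1)^b,\log(1/\delta))$ and outputs seeds $z_1,\dots,z_\ell$ such that
\[
\Big|\bigcup_{i=1}^{\ell}\Cov(E_{z_i})\Big|\;\ge\;\max_z|\Cov(E_z)|
\]
holds with probability at least
\begin{enumerate}
\item[(a)] $1-\delta$, if $(q+1)^r\ge2^{n+1}$;
\item[(b)] $1-\delta-2^{-b}$, if $q=1$ and $r=n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $r=b_1+\dots+b_\ell$ with $1\le b_i\le b$ and $b_\ell=b$. Set
\[
B_i=(q+1)^{b_i},\qquad B=(q+1)^b,\qquad\gamma=\frac1{2\ell B},\qquad\eps=\frac{\gamma}{2B}.
\]
Define the decreasing sequence $u_0=2^n$ and $u_i=(1+\gamma)u_{i-1}/B_i$. Note that
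\begin{equation}\label{eq:loss}
(1+\gamma)^\ell\le e^{1/(2B)}<1+1/B<2.
\end{equation}
Let $z^*$ maximize $|\Cov(E_z)|$, and let $W_i$ be the set of inputs covered by the first $i$ chosen seeds. The \emph{deficit} is the integer $\Delta_i=|\Cov(E_{z^*})|-|W_i|$. Clearly $\Delta_0\le u_0$. We show that stage $i$ achieves $\Delta_i\le u_i$ in $b_i$ rounds.

\textbf{Step 1: Sample.} Put $u=u_{i-1}$ and $G_z=\Cov(E_z)\setminus W_{i-1}$. Apply Lemma~\ref{lem:sample}, with fresh random bits, to the sets $G_z$ with $\theta=u$, accuracy $\eps$ and error $\delta/\ell$.

\textbf{Step 2: Choose a seed.} For $1\le j<B_i$, let $Q_j$ ask for a seed $z$ with $\|G_z\|\ge ju/B_i$. Explicitly, with $c=\lceil pju/B_i\rceil\le2M+1$, the query is
\[
(x_1<\dots<x_c)\;\wedge\;\bigwedge_{e=1}^{c}\Big(x_e\in S\;\wedge\;F(x_e,E(z,x_e))\;\wedge\bigwedge_{i'<i}\neg F(x_e,E_{z_{i'}}(x_e))\Big)
\]
in the variables $z,x_1,\dots,x_c$. It can be written within the claimed time. Find an index $j$ by bracketing. Let $z_i$ be the seed returned for $Q_j$, or $0^d$ if $j=0$.

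\textbf{Analysis.} With probability at least $1-\delta$, estimate~\eqref{eq:est} holds in every stage. It then holds for all seeds at once, so the oracle's choice of assignments does not matter. Assume this event, and suppose $\Delta_{i-1}\le u$. First,
\begin{equation}\label{eq:gain}
|G_{z_i}|\ge ju/B_i-\eps u.
\end{equation}
This is immediate if $j=0$ or $|G_{z_i}|\ge u$. Otherwise it follows from \eqref{eq:est} and $\|G_{z_i}\|\ge ju/B_i$. Second,
\begin{equation}\label{eq:deficit}
\Delta_{i-1}\le(j+1)u/B_i+\eps u.
\end{equation}
This is immediate if $j+1=B_i$. Otherwise $Q_{j+1}$ is a genuine unsatisfiable query. Since both $|G_{z^*}|$ and $u$ are at least $\Delta_{i-1}$, estimate~\eqref{eq:est} gives
\[
(j+1)u/B_i>\|G_{z^*}\|\ge\min\{|G_{z^*}|,u\}-\eps u\ge\Delta_{i-1}-\eps u.
\]
Subtracting \eqref{eq:gain} from \eqref{eq:deficit} eliminates $j$:
\[
\Delta_i=\Delta_{i-1}-|G_{z_i}|\le u/B_i+2\eps u\le u_i.
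\]
In case (a), inequality~\eqref{eq:loss} gives $u_\ell<2^{n+1}/(q+1)^r\le1$. Hence $\Delta_\ell\le0$, as required.

\textbf{Saving the last call.} In case (b), run only the first $\ell-1$ stages, using $n-b$ calls. By \eqref{eq:loss}, $u_{\ell-1}<(1+1/B)B$, so $\Delta_{\ell-1}\le B$. Delete a uniformly random element from $\{1,\dots,B\}$, leaving $c_1<\dots<c_{B-1}$. In the last stage use no sampling: let $Q_j$ ask for a seed $z$ and $c_j$ distinct elements of $G_z$. Choose $z_\ell$ by bracketing with the remaining $b$ calls.

If $\Delta_{\ell-1}\le0$, there is nothing to prove. Otherwise, with probability $1-1/B$, we have $\Delta_{\ell-1}=c_{j^*}$ for some $j^*$. The seed $z^*$ then makes $Q_1,\dots,Q_{j^*}$ satisfiable. Bracketing thus ends at some $j\ge j^*$, and $|G_{z_\ell}|\ge\Delta_{\ell-1}$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $1\le b\le n$. Each of the following can be done with $n+1$ SAT calls and error at most $\delta$, or with $n$ calls and error at most $\delta+2^{-b}$.
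\begin{enumerate}
\item[(a)] Given $F$ and $s$, find in time $\poly(|F|,s,2^b,\log(1/\delta))$ a circuit of size $O((n/b)(s+|F|))$ that covers at least as many inputs as every circuit of size at most $s$. If $s\ge s(F)$, it is a Skolem circuit.
\item[(b)] Given $F$ and $k\ge k(F)$, find in time $\poly(|F|,k,2^b,\log(1/\delta))$ a Skolem circuit with image size at most $k\lceil(n+1)/b\rceil$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $q=1$ and $r\in\{n+1,n\}$ to the size-$s$ or image-$k$ family, and output the selector of the chosen candidates. Every covered input lies in $\Dom(F)$, so a circuit covering $|\Dom(F)|$ inputs is a Skolem circuit.
\end{proof}

For $n\ge2$, taking $b=2$ gives polynomial time and error $1/3$ with $n$ calls, or error $4^{-n}$ with $n+1$ calls. By Theorem~\ref{thm:exact}, a black-box algorithm running in time at most $2^{m-3n}$ cannot save a single call in either case.

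\subsection{Unknown Size and Few Outputs}\label{sec:nets}

Two tasks remain: to dispense with the bound $s$, and to match the term $km$ in Theorem~\ref{thm:nested}. Both use the following lemma, which extracts a representative sample from the oracle in $b$ calls.

\begin{lemma}\label{lem:net}
Let $U=\{x\in\bits^n:\exists w\,R(x,w)\}$ for a circuit $R$, and let $\mathcal{A}$ be a family of at most $2^d$ subsets of $U$. Given $R$, $d$, $0<u\le2^n$, $b\ge1$ and $\gamma,\delta\in(0,1)$, we can find a set $P\subseteq U$ with $b$ calls in time $2^b\poly(|R|,d,b,1/\gamma,\log(1/\delta))$, with the following guarantee. If $|U|\le u$, then with probability at least $1-\delta$, every $A\in\mathcal{A}$ disjoint from $P$ has $|A|\le(1+\gamma)u/2^b$.
\end{lemma}
\begin{proof}
Put $B=2^b$, $\eps=\gamma/3$ and $v=(1+\eps)u$. Apply Lemma~\ref{lem:sample} to $\mathcal{A}\cup\{U\}$ with $\theta=u/B$. Let $Q_j$ ask for an increasing list of $\lceil pjv/B\rceil\le4BM+1$ elements of $U\cap S$, each with its certificate $w$. Find $j$ by bracketing, and let $P$ be the returned list, or the empty set if $j=0$.

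Assume \eqref{eq:est} and $|U|\le u$, so that $\|U\|\le v$. Then $\|P\|\ge jv/B$ and $\|U\|\le(j+1)v/B$. Any $A\in\mathcal{A}$ disjoint from $P$ therefore has $\|A\|\le v/B$. Either $|A|\le u/B$, or \eqref{eq:est} gives $(1-\eps)|A|\le v/B$. Finally, $(1+\eps)/(1-\eps)\le1+3\eps$.
\end{proof}

\begin{theorem}\label{thm:unknown}
Let $1\le b\le n$ and $\ell=\lceil(n+1)/b\rceil$. There is a randomized algorithm that, given only $F$, $b$ and $\delta$, runs in time $2^b\poly(|F|,s(F),\log(1/\delta))$ and makes at most $n+\ell+2+(b+1)\lceil\log s(F)\rceil$ SAT calls. It reports failure with probability at most $\delta$. Otherwise it outputs a Skolem circuit that is the selector of $\ell$ circuits of size $O(s(F))$.
\end{theorem}
\begin{proof}
Write $n+1=b_1+\dots+b_\ell$ with $1\le b_i\le b$. Set $\gamma=1/(2\ell)$, $u_0=2^n$ and $u_i=(1+\gamma)u_{i-1}/2^{b_i}$, so that $u_\ell\le e^{1/2}/2<1$. Keep a guess $s$, initially $n+m$, and let $E$ be the current size-$s$ family.

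In stage $i$, let $U$ be the part of $\Dom(F)$ not covered by the candidates kept so far. Apply Lemma~\ref{lem:net} to the sets $U\setminus\Cov(E_z)$, with parameters $u_{i-1}$, $b_i$ and $\gamma$. The $a$th application overall uses error $\delta2^{-a}$. With one more call, ask for a seed $z$ with $P\subseteq\Cov(E_z)$. If there is one, keep $E_z$ and go to the next stage. If there is none, double $s$ and repeat the stage. After stage $\ell$, use one call to test whether the selector is a Skolem circuit, and report failure if it is not.

Since $P\subseteq\Dom(F)$ always holds, we double only when $s<s(F)$. Thus $s\le2s(F)$ throughout, and there are at most $\lceil\log s(F)\rceil$ repetitions. This gives the bounds on time, calls and size.

With probability at least $1-\delta$, every application of the lemma succeeds. A kept candidate leaves an uncovered set that is disjoint from $P$. By induction, at most $u_i$ inputs of the domain are uncovered after stage $i$, and none after stage $\ell$.
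\end{proof}

Repeating on failure gives a zero-error algorithm. Since $s(F)=O(k(F)|F|)$, the case $b=1$ implies Theorem~\ref{thm:jm}. For black-box specifications with a constant Skolem circuit, the algorithm uses at most $\lceil(n+1)/b\rceil$ $F$-gates and time $T=2^b\poly(n,m)$. When $m\ge8n$, $\log m=o(b)$ and $b=o(n)$, this matches Theorem~\ref{thm:size} up to a factor $1+o(1)$.

Exchanging the roles of inputs and seeds gives a version of the halving strategy of \citet{BCGKT96} that spends about one call per seed bit.

\begin{theorem}\label{thm:dual}
Suppose that a candidate family $E$ with $d$ seed bits contains a Skolem circuit for $F$, and let $1\le b\le d$. A Skolem circuit can be found with probability at least $1-\delta$ in time $\poly(|F|,|E|,2^b,\log(1/\delta))$, using at most $d+1+\lceil(d+1)/b\rceil$ SAT calls.
\end{theorem}
\begin{proof}
Define $\ell$, $b_i$, $\gamma$ and $u_i$ as in Theorem~\ref{thm:unknown}, with $d$ in place of $n$. Keep a list of counterexamples in $\Dom(F)$, initially empty. Let $V$ be the set of seeds whose candidates cover all of them. By assumption, $V$ is never empty.

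In stage $i$, apply Lemma~\ref{lem:net} to $V\subseteq\bits^d$ and its $2^n$ subsets $V_x=\{z\in V:x\in\Cov(E_z)\}$, with parameters $u_{i-1}$, $b_i$, $\gamma$ and error $\delta/\ell$. Form the selector of the candidates with seeds in $P\cup\{0^d\}$. With one more call, ask for an $x\in\Dom(F)$ that it does not cover. If there is none, output the selector. Otherwise add $x$ to the list, which replaces $V$ by $V_x$.

The set $V_x$ is disjoint from $P$. If every application of the lemma succeeds, a counterexample in stage $i$ therefore leaves $|V|\le u_i$. Since $u_\ell<1$, the algorithm must stop with a Skolem circuit by stage $\ell$.
\end{proof}

\begin{corollary}\label{cor:tight}
Suppose that $\log(nmk)=o(\min\{n,m\})$. For black-box algorithms that are given $k\ge k(F)$, run in time $\poly(n,m,k)$ and have error at most $1/3$, the optimal number of SAT calls is $(1\pm o(1))\min\{n,km\}$.
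\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:nested} with $q=1$, since $\lambda=o(\min\{n,m\})$. For the upper bound, use the better of Corollary~\ref{cor:main}(b) and Theorem~\ref{thm:dual}, the latter with the image-$k$ family and $b=\lceil\log(km)\rceil$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Efficient synthesis with an NP oracle needs only that a small Skolem circuit exist. Given a bound on its size, $n+1$ SAT calls find a Skolem circuit with exponentially small error. For black-box algorithms running in time at most $2^{m-3n}$, that many calls are needed even when a constant solution exists. In the same model we determined the number of calls asymptotically in terms of $n$, $m$ and $k$, and the number of copies of the specification in the output, within the stated parameter ranges.

Several questions remain. Our queries contain polynomially many copies of $F$ together with hash constraints, so having few calls does not by itself make the algorithms practical. The lower bounds on calls use worst-case oracles and specifications in which some inputs have no witness; solvers with additional guarantees may need fewer calls. Finally, the algorithms are randomized, and we do not know whether deterministic polynomial time with an NP oracle suffices, even when $k(F)=1$.

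\end{document}
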